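# Almost Hyperbolic Polynomials and the Limits of Eigenvalue Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke, Güler, Lewis and Sendov proved that the sum of the $k$ largest roots of a hyperbolic polynomial is sublinear. We determine, up to an absolute constant, how much of this theorem survives when the roots are only nearly real. Let $p$ be homogeneous of degree $m\ge2$ with $p(d)\neq0$, and suppose that a seminorm $\tau(x)$ bounds the imaginary parts of the roots of $t\mapsto p(td-x)$. For $k\le m/2$, the sum of the $k$ largest real parts is subadditive up to an error of order
$$\big(\tau(x)+\tau(y)\big)\sum_{i\le k}\min\{\sqrt m,\ m/i\}.$$
In every degree we construct a real ternary form for which an error of this order occurs for all such $k$ at once. The worst error, per unit of $\tau$, thus has order $\sqrt m$ for the largest root and $m\log m$ for the trace norm. For the largest eigenvalue of a nearly Hermitian matrix it is only $O(\log m)$.

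**Subject Classification.** Primary 52A41; Secondary 15A42, 30C15, 90C25.

**Key words and phrases.** eigenvalue, hyperbolic polynomial, Laguerre–Pólya class, majorization, nearly Hermitian matrix, zeros in a strip.

## 1 Introduction

A classical theorem of Gårding [11] says that if a homogeneous polynomial $p$ of degree $m$ is *hyperbolic*, meaning that $t\mapsto p(td-x)$ has $m$ real roots for every $x$, then the largest root is a convex function of $x$. Bauschke, Güler, Lewis and Sendov [2] extended this to all symmetric convex functions of the roots. If $\lambda(x)$ lists the roots in decreasing order, their theorem is the majorization

$$\lambda(x+y)\prec\lambda(x)+\lambda(y).\tag{1}$$

The conclusion has since been strengthened. Gurvits [12] derived all of Horn's inequalities from the solution of the Lax conjecture [13, 16], and Borcea [4] proved convexity for roots transformed by differential operators. These results keep the hypothesis that the roots are real.

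We ask how far that hypothesis can be relaxed. Suppose only that a seminorm $\tau(x)$ bounds the imaginary parts of the roots, and let $\lambda(x)$ list their real parts. Every form with $p(d)\ne0$ admits such a seminorm. An important case comes from the inhomogeneous hyperbolic polynomials of the Cauchy problem [10], whose roots stay in a fixed strip. We prove in Theorem 4.2 that

$$\lambda(x+y)\prec\lambda(x)+\lambda(y)+C\big(\tau(x)+\tau(y)\big)\,w,\tag{2}$$

where $C$ is an absolute constant and
$$w_i=-w_{m+1-i}=\min\{\sqrt m,\ m/i\}\qquad(i\le m/2).$$
Our main result, Theorem 5.4, is a construction showing that each of the $m-1$ inequalities in (2) is sharp up to an absolute constant. For the largest root of a real form, with a Euclidean seminorm, the best error coefficient lies between $\sqrt{2m-3-\log m}$ and $2\sqrt m$.

The closest earlier result we know is Kahan's theorem on nearly Hermitian matrices [14], which gives an error $O(\log m)$ for the largest eigenvalue. By the Lax conjecture, Hermitian matrices account for every triple $\lambda(x),\lambda(y),\lambda(x+y)$ arising from a hyperbolic polynomial. One might therefore expect the logarithm to be the general answer. Our examples refute this, and they show that the Lax conjecture has no degree-independent stable version in the operator norm (Corollary 5.6). We know of no earlier sharp estimate for the error in (2) outside the matrix case.

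The examples rest on a simple mechanism. A root escaping from $0$ to $-\infty$ can push a root at $R>0$ to the right by about $1/R$, at the price of imaginary parts at most $1$ elsewhere on the same line. If many roots escape on widely separated scales, the pushes add up while the imaginary parts do not. For the upper bound we make the roots real with a differential operator adapted to $k$, and then apply (1).

### Notation

A *form* is a homogeneous polynomial. We write $r_+=\max\{r,0\}$, $e=(1,\dots,1)^T$, $D=d/dt$, and $\Sigma(h)=\{t\in\mathbb C:|\operatorname{Im}t|\le h\}$. If $P$ is a complex polynomial of degree $m$, then $\lambda(P)\in\mathbb R^m$ lists the real parts of its zeros in decreasing order, and $\sigma_k(P)=\sum_{i\le k}\lambda_i(P)$, with $\sigma_0=0$. These depend continuously on a monic $P$. The relation $u\prec v$ means that for each $k$ the sum of the $k$ largest entries of $u$ is at most that of $v$, with equality for $k=m$. It implies $f(u)\le f(v)$ for every symmetric convex $f$. A seminorm is *Euclidean* if its square is a quadratic form. Result numbers in [2] refer to the preprint of June 1998.

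## 2 Tools

Our standing assumption is that

> $X$ is a finite-dimensional real vector space, $p:X\to\mathbb C$ is a form of degree $m\ge2$, and $p(d)\ne0$.

### Almost hyperbolic polynomials

**Definition 2.1 ($\tau$-hyperbolic polynomial)** For $x\in X$, set
$$\chi_x(t):=p(td-x)/p(d),\qquad\lambda(x):=\lambda(\chi_x),\qquad\sigma_k(x):=\sigma_k(\chi_x).$$
Given a seminorm $\tau$ on $X$, we call $p$ *$\tau$-hyperbolic* if the zeros of $\chi_x$ lie in $\Sigma(\tau(x))$ for every $x$. The $k^{\text{th}}$ *defect* is
$$\delta_k(x,y):=\sigma_k(x+y)-\sigma_k(x)-\sigma_k(y).$$

The map $\lambda$ is positively homogeneous, $\sigma_m$ is linear, and $\sigma_k(-x)=\sigma_{m-k}(x)-\sigma_m(x)$. Hence

$$\delta_m=0,\qquad\delta_k(-x,-y)=\delta_{m-k}(x,y).\tag{3}$$

**Definition 2.2 (error vector)** For $i\le m/2$, put $w_i:=\min\{\sqrt m,m/i\}$ and $w_{m+1-i}:=-w_i$. If $m$ is odd, the middle entry is $0$. Set $W_k:=w_1+\dots+w_k$, so that $W_k=W_{m-k}$.

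**Nearly Hermitian matrices.** Let $p(x)=\det(H(x)+E(x))$, where $H$ and $E$ are linear maps into the $m\times m$ matrices, $H(x)$ is Hermitian, $H(d)=I$ and $E(d)=0$. Then $p$ is $\tau$-hyperbolic for $\tau(x)=\|E(x)\|$, the operator norm. Kahan [14] proved that the eigenvalues of a Hermitian $H$ and of $H+E$ can be paired at distance at most $(\log_2m+3)\|E\|$. So $\lambda_1(x)$ is within $(\log_2m+3)\tau(x)$ of a sublinear function.

We use (1) in the following form.

**Fact 2.3 ([2, Corollary 3.3])** Suppose that for each $v$ in a finite-dimensional real vector space, $Q_v$ is a monic real-rooted polynomial of degree $m$, and that the coefficient of $t^{m-j}$ is a form of degree $j$ in $v$. Then $v\mapsto\sigma_k(Q_v)$ is sublinear.

Indeed, $(v,s)\mapsto Q_{-v}(s)$ is hyperbolic with respect to $(0,1)$, and its eigenvalues at $(v,0)$ are the zeros of $Q_v$.

### Differential operators

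**Definition 2.4 (cost of an operator)** Let $\mathcal L$ consist of the locally uniform limits of finite products of functions $(1-az)e^{az}$ with $a\in\mathbb R$. For $\varphi\in\mathcal L$ and $1\le k\le m$, set
$$A_\varphi:=\varphi(D)t^m,\qquad S_k(\varphi):=\max_{0\le j\le k}\sigma_j(A_\varphi).$$

This is the Laguerre–Pólya class, normalized by $\varphi(0)=1$ and $\varphi'(0)=0$. It contains $e^{-z^2/2}$. The operator $\varphi(D)$ fixes the two leading coefficients of a polynomial.

The real-rooted case of the next result is known; see Borcea [5], and Leake and Ryder [15, Corollaries 1.7 and 1.8], whose use of Fact 2.3 we follow.

**Proposition 2.5** Let $\varphi\in\mathcal L$ and let $P$ be a monic complex polynomial of degree $m$.

(i) If $P$ is real-rooted, then so is $\varphi(D)P$, and $\sigma_k(P)\le\sigma_k(\varphi(D)P)$.

(ii) $\sigma_k(\varphi(D)P)\le\sigma_k(P)+\sigma_k(A_\varphi)$.

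(iii) $\sigma_k(P)\le\sigma_k(e^{-cD^2}P)$ for $c\ge0$.

**Proof.** If $z$ is the vector of zeros of $P$ and $a\in\mathbb C$, then

$$(1-aD)P(t)=\det\big(tI-\operatorname{Diag}z-a\,ee^T\big).\tag{4}$$

Since $e^{aD}$ is a translation, $\varphi(D)$ preserves real-rootedness. For $u\in\mathbb R^m$ let $P_u:=\prod_i(t-u_i)$. By Fact 2.3,
$$\Phi(u,s):=\sigma_k(\varphi(sD)P_u)$$
is sublinear in $(u,s)$. It is also symmetric in $u$.

(i): If the $u_i$ are distinct, then $\Phi(u,s)=\Phi(u,0)+O(s^2)$. So the convex function $\Phi(u,\cdot)$ is minimal at $0$. Continuity gives the general case.

(ii): For real-rooted $P$, this is $\Phi(u,1)\le\Phi(u,0)+\Phi(0,1)$. It therefore suffices to show that

$$\lambda(\varphi(D)P)\prec\lambda\big(\varphi(D)P_{\lambda(P)}\big)\quad\text{for all }P.\tag{5}$$

By a theorem of Fan [3, Proposition III.5.3], the real parts of the eigenvalues of a matrix $M$ are majorized by the eigenvalues of $(M+M^*)/2$. With (4), this proves (5) for a single factor $(1-az)e^{az}$. Since each $\Phi(\cdot,1)$ is symmetric and convex, $\varphi(D)$ preserves majorization among real-rooted polynomials. Hence (5) passes to products, and then to limits.

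(iii): For purely imaginary $a$, Fan's theorem and (4) give $\lambda((1-aD)Q)\prec\lambda(Q)$ for every monic $Q$. The operator $e^{cD^2}=\lim(1+cD^2/n)^n$ is a limit of products of such factors. Apply it to $Q=e^{-cD^2}P$. ■

For $\varphi,\psi\in\mathcal L$, $c\ge0$ and $0\le j\le m$, we have

$$S_k(\varphi\psi)\le S_k(\varphi)+S_k(\psi),\qquad S_k(\varphi(c\,\cdot))=cS_k(\varphi),\qquad\sigma_j(A_\varphi)\le(1+j/k)S_k(\varphi).\tag{6}$$

The first relation follows from (ii), the second from scaling, and the third from $\sigma_j/j\le\sigma_k/k$ for $j\ge k$.

**Fact 2.6 (de Bruijn [7]; see [6, Theorem 1.7])** If $P$ is a real polynomial with zeros in $\Sigma(h)$, then $e^{-h^2D^2/2}P$ is real-rooted.

## 3 Making the roots real

De Bruijn's operator has cost of order $k\sqrt m$, which is too large when $k$ is much greater than $\sqrt m$. In this section we find an operator of cost $O(W_k)$.

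### A sufficient condition

Operators that narrow a strip of zeros were studied by Brändén and Chasse [6] and by Cardon [8], and those of Laguerre–Pólya type were recently classified in [9]. We claim no novelty for the qualitative content of the next lemma. We prove it because we need a constant that is uniform over a family of operators.

**Lemma 3.1** Let $g(z)=\prod_{j=1}^n\sin(\pi(z-\zeta_j)/M)$, where $M>0$, the $\zeta_j$ are real and distinct modulo $M$, and $g(0)\ne0$. Suppose that
$$\kappa_g(\xi):=\sum_{\zeta:\,g(\zeta)=0}(\xi-\zeta)^{-2}>1\quad\text{for all }\xi\in\mathbb R.$$
Then $g(D)P$ is real-rooted for every monic real polynomial $P$ with zeros in $\Sigma(1/17)$.

**Proof.** Let $V$ consist of the linear combinations of $e^{\mathrm i(n-2j)\pi z/M}$, $0\le j\le n$, that are real on $\mathbb R$. This space is invariant under $\partial:=d/dz$. A nonzero $f\in V$ has at most $n$ zeros in $[0,M)$, counted with multiplicity. Call $f$ *regular* if it has exactly $n$ distinct zeros there. A regular $f$ is a multiple of a product of sines, and $\kappa_f=-(f'/f)'$. For real $c,c',b$, write
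$$f_c:=(\partial+c)f,\qquad E(c,c',b):=(\partial+c)(\partial+c')+b.$$

*Step 1: for regular $f$, the following hold.*

(a) $f_c$ is regular, with one zero between any two consecutive zeros of $f$.

(b) If $\kappa_f>b$ on $\mathbb R$, then $E(c,c',b)f$ is regular, with one zero between any two consecutive zeros of $f_c$.

(c) If $E(c,c',1)f$ is regular for all $c,c'$, then $\kappa_f>1$ on $\mathbb R$.

Between consecutive zeros of $f$, the function $f'/f$ decreases from $+\infty$ to $-\infty$. This gives (a). At a zero $\eta$ of $f_c$,

$$f_c'(\eta)=-\kappa_f(\eta)f(\eta),\qquad E(c,c',b)f(\eta)=\big(b-\kappa_f(\eta)\big)f(\eta).\tag{7}$$

Under the hypothesis of (b), the latter values alternate in sign, which proves (b). If the conclusion of (c) fails, then $\kappa_f(\eta)=1$ for some $\eta$. Take $c=-f'(\eta)/f(\eta)$. Then $E(c,c',1)f$ vanishes at $\eta$ for every $c'$. Its derivative there is affine in $c'$ with slope $f_c'(\eta)\ne0$. So some $c'$ produces a multiple zero, contrary to regularity.

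*Step 2: if $f$ is regular with $\kappa_f>1$ and $E=E(c,c',1)$, then $\kappa_{Ef}>1/260$.*

Fix $\xi$ and list the zeros of $f$ increasingly as $(\alpha_j)_{j\in\mathbb Z}$, with $\alpha_0\le\xi<\alpha_1$. By (a) and (b), the zeros of $Ef$ can be listed as $\beta_j\in(\alpha_{j-1},\alpha_{j+1})$. Using those with $j\ge2$ or $j\le-1$, we get
$$\kappa_{Ef}(\xi)\ge\sum_{j\notin\{-1,0,1,2\}}(\xi-\alpha_j)^{-2}=:\rho^{-2},\qquad\rho>0.$$
Every zero in this sum has distance at least $\rho$ from $\xi$. Among the five points $\xi+l\rho/4$, $l=-2,\dots,2$, there is one, $\eta$, at distance at least $\rho/8$ from all four omitted zeros. Hence
$$1<\kappa_f(\eta)\le4\rho^{-2}+4\cdot64\rho^{-2}=260\rho^{-2}.$$

*Step 3: the set $\mathcal C:=\{f\text{ regular}:\kappa_f>1\}$ is invariant under $L=\partial+c$, and under $L=(\partial+c)^2+b$ for $0\le b\le17^{-2}$.*

Let $f\in\mathcal C$. Then $Lf$ is regular by Step 1. For any $E=E(c_1,c_2,1)$, the function $E(Lf)=L(Ef)$ is regular by Steps 1 and 2. Now (c) gives $Lf\in\mathcal C$.

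*Step 4: every real zero $t_0$ of $Q:=g(D)P$ is simple.*

Write $P=\prod_lP_l$ with factors $t-a$ or $(t-a)^2+b$, where $a\in\mathbb R$ and $0\le b\le17^{-2}$. Taylor's formula gives $Q(t)=[P(t+\partial)g](0)$. Set
$$G:=P(t_0+\partial)g,\qquad g_l:=\prod_{j\ne l}P_j(t_0+\partial)\,g,\qquad G_l:=P_l'(t_0+\partial)g_l.$$
Then $g_l\in\mathcal C$, $G(0)=0$ and $Q'(t_0)=\sum_lG_l(0)$. It suffices to show that $G_l(0)G'(0)<0$ for each $l$.

If $P_l$ is linear, this is the first identity in (7). If $P_l$ is quadratic, then $G_l=2f_c$ and $G=E(c,c,b)f$, with $f=g_l$ and $c=t_0-a$. By (b), $0$ is the only zero of $G$ between two consecutive zeros $\eta<\eta'$ of $f_c$, and it is simple. By (7), $G(\eta)$ has the sign of $f_c'(\eta)$, which is the sign of $f_c(0)$. So $G'(0)$ has the opposite sign, as required.

Finally, shrink the imaginary parts of the zeros of $P$ linearly to $0$. By Step 4, the number of real zeros of $Q$ stays constant. At the end $Q$ is real-rooted by Proposition 2.5(i), since $g/g(0)$ is a real exponential times a member of $\mathcal L$. ■

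### An operator of small cost

For an integer $K\ge1$, define $\varphi_K\in\mathcal L$ by
$$\varphi_K(z):=\Big[(1+z/K)e^{-z/K}\Big]^{4K^2}\prod_{l>K}\big(1-z^2/l^2\big).$$
Small positive zeros are expensive, so we have removed the central zeros of $\sin\pi z$. A negative zero of high multiplicity compensates for them.

**Proposition 3.2**

(i) If $P$ is a monic real polynomial with zeros in $\Sigma(1/17)$, then $\varphi_K(D)P$ is real-rooted.

(ii) If $\sqrt m<k\le m/2$ and $K=\lceil m/k\rceil$, then $m\le2W_k$ and $S_k(\varphi_K)\le22W_k$.

**Proof.** (i): Take an odd integer $M>2K+1$. Let $Z$ consist of $4K^2$ distinct points of $[-K,-K+\frac12]$ and the integers $l$ with $K<|l|<M/2$. Put
$$g(z):=\prod_{\zeta\in Z}\frac{\sin(\pi(\zeta-z)/M)}{\sin(\pi\zeta/M)}.$$
If $|\xi|\le K$, the first $4K^2$ zeros contribute at least $1$ to $\kappa_g(\xi)$. If $K<|\xi|\le M/2$, a single integer zero does. The other zeros make the inequality strict, so by periodicity Lemma 3.1 applies.

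The product of these sine ratios over all integers $0<|l|<M/2$ equals $\sin(\pi z)/(M\sin(\pi z/M))$. Hence the integer factors of $g$ have product tending to $\prod_{l>K}(1-z^2/l^2)$ as $M\to\infty$. Now let the other points of $Z$ tend to $-K$. The limit is $e^{4Kz}\varphi_K(z)$, and $e^{4KD}$ is a real translation.

(ii): Here $m>4$ and $m/k\le K\le\min\{k,2m/k\}$. By (6), we may bound the cost of three groups of factors separately.

By (4), the factor $(1+z/K)e^{-z/K}$ has cost at most $k/K$. All its copies together cost at most $4Kk\le8m$.

The factor $1-z^2/l^2$ sends $t^m$ to $t^{m-2}(t^2-m(m-1)/l^2)$, so it costs at most $m/l$. The factors with $K<l\le k$ cost at most $m\log(k/K)\le2m\log(k/\sqrt m)$.

For $l>k$ we use a barrier argument in the manner of [1]. Let $\alpha:=2/k$. For a monic real-rooted $R$ of degree $m$, with zeros $r_1\ge\dots\ge r_m$, let $s_1\ge\dots\ge s_m$ be the zeros of $B:=(1-\alpha D)R$. By (4) and interlacing,
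$$s_1>r_1,\qquad s_{i+1}\le r_i,\qquad\sum_i\frac1{s_1-r_i}=\frac1\alpha.$$
Thus $\sum_{i\ge2}1/(t-s_i)\le1/\alpha$ for $t\ge s_1$. If $0<a\le\alpha/2$ and $t\ge s_1+3a^2/\alpha$, it follows that
$$a^2\frac{B''(t)}{B(t)}\le a^2\Big(\frac2{\alpha(t-s_1)}+\frac1{\alpha^2}\Big)\le\frac23+\frac14<1.$$
So replacing $R$ by $(1-a^2D^2)R$ raises $s_1$ by at most $3a^2/\alpha$. For $R=t^m$ we have $s_1=m\alpha$. Hence the largest zero of $\prod_{l>k}(1-D^2/l^2)\,t^m$ is at most $2m/k+3/2$, and these factors cost at most $3m$.

Altogether $S_k(\varphi_K)\le11m+2m\log(k/\sqrt m)$. Both claims follow from
$$W_k\ge\int_1^k\min\{\sqrt m,m/u\}\,du\ge\frac m2+m\log\frac k{\sqrt m}.\qquad■$$

### A reverse estimate

We also need a substitute for Proposition 2.5(i) when $P$ has nonreal zeros. The proof borrows the idea of spectral averaging from rank-one perturbation theory; see [17].

**Proposition 3.3** Let $P$ be a monic real polynomial of degree $m$ with zeros in $\Sigma(h)$. Suppose that $\varphi\in\mathcal L$ and that $Q:=\varphi(D)P$ is real-rooted. Then, with an absolute constant $C_0$,
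$$\sigma_k(P)\le\sigma_k(Q)+3S_k(\varphi)+C_0mh\qquad(1\le k\le m).$$

**Proof.** We may assume $h>0$. For a polynomial $R$ of degree $m$, put $N_R(u):=\#\{i:\lambda_i(R)>u\}$ and
$$T_R(s):=\int_s^\infty N_R(u)\,du=\max_{0\le j\le m}\big(\sigma_j(R)-js\big).$$
For $v>h$ and $R\in\{P,Q\}$, with zeros $z_j$, define the smoothed count
$$n_R^v(u):=\frac1\pi\sum_j\arg(u+\mathrm iv-z_j),\qquad\arg\in(0,\pi).$$
It decreases strictly from $m$ to $0$.

*Step 1: comparison of the smoothed counts.* For $0<\theta<\pi$, let
$$R_\theta(t):=\frac1{2\mathrm i}\big(e^{-\mathrm i\theta}R(t+\mathrm iv)-e^{\mathrm i\theta}R(t-\mathrm iv)\big).$$
This polynomial has degree $m$, and for real $u$ it equals $|R(u+\mathrm iv)|\sin(\pi n_R^v(u)-\theta)$. So it is real-rooted, and $N_{R_\theta}(u)$ is the number of integers $l\ge0$ with $l+\theta/\pi<n^v_R(u)$. The mean of $N_{R_\theta}(u)$ over $\theta$ is therefore $n_R^v(u)$.

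Since $Q_\theta=\varphi(D)P_\theta$, Proposition 2.5 and (6) give, with $j=N_{Q_\theta}(s)$,
$$0\le T_{Q_\theta}(s)-T_{P_\theta}(s)\le\sigma_j(A_\varphi)\le(1+j/k)S_k(\varphi).$$
This difference is uniformly bounded, and for each $\theta$ it vanishes for large $s$. Averaging over $\theta$, by Fubini's theorem and dominated convergence,

$$0\le\Delta_v(s):=\lim_{U\to\infty}\int_s^U\big(n_Q^v-n_P^v\big)\le\big(1+n_Q^v(s)/k\big)S_k(\varphi).\tag{8}$$

*Step 2: removing the smoothing.* Take $v:=2h$. For $r\ne0$ and $0<b\le3v$,
$$\arg(r+\mathrm ib)=\pi\mathbf 1_{r<0}+\arctan\frac br=\pi\mathbf 1_{r<0}+\frac bv\arctan\frac vr+O\big(\min\{1,v^3/|r|^3\}\big),$$
with an absolute implied constant. The error has $L^1$ norm $O(v)$. Up to such errors, a zero $\xi+\mathrm i\eta$ contributes
$$\mathbf 1_{u<\xi}-\frac\eta{\pi v}\arctan\frac v{u-\xi}$$
to $2n_R^v(u)-n_R^{2v}(u)$. The second terms cancel over conjugate zeros. Hence
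$$\int_{\mathbb R}\big|2n_R^v-n_R^{2v}-N_R\big|\le C_1mh\qquad(R=P,Q),$$
with $C_1$ absolute. Consequently,

$$T_P(s)-T_Q(s)\le\Delta_{2v}(s)-2\Delta_v(s)+2C_1mh.\tag{9}$$

*Step 3: choice of $s$.* Let $s:=\lambda_k(Q)+4hm/k$. Each zero of $Q$ with index at least $k$ contributes at most $k/m$ to $n_Q^{2v}(s)$. So $n_Q^{2v}(s)\le2k$. By (8) and (9),
$$\sigma_k(P)\le ks+T_P(s)\le ks+T_Q(s)+3S_k(\varphi)+2C_1mh.$$
Finally, $ks+T_Q(s)\le4hm+k\lambda_k(Q)+T_Q(\lambda_k(Q))=4hm+\sigma_k(Q)$. ■

## 4 Convexity up to an error

For small $k$, the tools of Section 2 suffice.

**Proposition 4.1** Suppose $p$ is real and $\tau$-hyperbolic, with $\tau$ Euclidean. Then
$$\delta_k(x,y)\le2k\sqrt m\,\big(\tau(x)+\tau(y)\big).$$

**Proof.** By Fact 2.6, the polynomials $Q_x:=e^{-\tau(x)^2D^2/2}\chi_x$ are real-rooted. Since $\tau^2$ is a quadratic form, Fact 2.3 shows that $\sigma_k(Q_x)$ is sublinear in $x$. The zeros of the Hermite polynomial $e^{-D^2/2}t^m$ are less than $2\sqrt m$. So Proposition 2.5(ii) and (iii) give
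$$\sigma_k(x)\le\sigma_k(Q_x)\le\sigma_k(x)+2k\sqrt m\,\tau(x),$$
and the result follows. ■

**Theorem 4.2 (approximate majorization)** There is an absolute constant $C$ such that, for every $\tau$-hyperbolic $p$ and all $x,y\in X$,
$$\delta_k(x,y)\le C\big(\tau(x)+\tau(y)\big)W_k\qquad(1\le k\le m).$$
Equivalently, (2) holds.

**Proof.** By (3), we may assume $k\le m/2$. We may also assume that $p$ is real. Indeed, $p\bar p$ is a real $\tau$-hyperbolic form of degree $2m$ whose defect of index $2k$ is $2\delta_k$, and the number $W_{2k}$ for degree $2m$ is at most $4W_k$.

Write $\tau_1:=\tau(x)$, $\tau_2:=\tau(y)$ and $h:=\tau_1+\tau_2$.

*Case 1: $k\le\sqrt m$.* Apply Proposition 4.1 to the form $(a,b,s)\mapsto p(ax+by+sd)$ and the Euclidean seminorm $(2a^2\tau_1^2+2b^2\tau_2^2)^{1/2}$, which dominates $\tau(ax+by)$. This gives
$$\delta_k(x,y)\le2\sqrt2\,k\sqrt m\,h=2\sqrt2\,hW_k.$$

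*Case 2: $k>\sqrt m$.* Let $\varphi:=\varphi_K$ with $K=\lceil m/k\rceil$. For $(a,b)\in\mathbb R^2$, define
$$Q_{a,b}:=\varphi(34a\tau_1D)\,\varphi(34b\tau_2D)\,\chi_{ax+by}.$$
The zeros of $\chi_{ax+by}$ lie in $\Sigma(2\max\{|a|\tau_1,|b|\tau_2\})$. By Proposition 3.2(i) and scaling, one of the two commuting operators makes them real. The other keeps them real. Fact 2.3 now yields
$$\sigma_k(Q_{1,1})\le\sigma_k(Q_{1,0})+\sigma_k(Q_{0,1}).$$
By Proposition 2.5(ii), the right side is at most $\sigma_k(x)+\sigma_k(y)+34hS_k(\varphi)$. By Proposition 3.3 and (6),
$$\sigma_k(x+y)\le\sigma_k(Q_{1,1})+102hS_k(\varphi)+C_0mh.$$
Thus $\delta_k(x,y)\le h(136S_k(\varphi)+C_0m)$. Proposition 3.2(ii) completes the proof. ■

The case $\tau=0$ of the next result is the convexity of $f\circ\lambda$ proved in [2, Theorem 3.9].

**Corollary 4.3** Suppose $p$ is $\tau$-hyperbolic, $f:\mathbb R^m\to(-\infty,+\infty]$ is symmetric and convex, and $0<\alpha<1$. Then
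$$f\big(\lambda(\alpha x+(1-\alpha)y)\big)\le\alpha f\big(\lambda(x)+C\tau(x)w\big)+(1-\alpha)f\big(\lambda(y)+C\tau(y)w\big).$$

**Proof.** Apply (2) to $\alpha x$ and $(1-\alpha)y$, and use the symmetry and convexity of $f$. ■

## 5 Examples

In this section

> $X=\mathbb R^3$, $\ d=(0,0,1)$, $\ \tau(a,b,s)=|a|$, and $x=(1,0,0)$.

Thus each example is the homogenization of a polynomial in two variables whose roots in the second variable stay in $\Sigma(1)$ when the first is real.

### 5.1 Chains

**Definition 5.1 (chain)** Let $1\le J<m$. Monic real polynomials $F_0=t^m,F_1,\dots,F_J$, with $\deg F_j=m-j$, form a *chain of height $H$* if every nonzero real linear combination of two consecutive members has all its zeros in $\Sigma(H)$.

Multiplying all the zeros by $c>0$ gives a chain of height $cH$. We glue the pencils of a chain into one form by putting them on separate scales, as in Viro's patchworking [18].

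**Proposition 5.2** Given a chain of height $H<1$, there is a real $\tau$-hyperbolic form of degree $m$ with $\lambda(x)=0$ such that the points $y_b:=(0,b,0)$, $b>0$, satisfy $\lambda(y_b)\le0$ and
$$\lim_{b\to\infty}\lambda_i(x+y_b)=\lambda_i(F_J)\qquad(1\le i\le m-J).$$

**Proof.** For $\varepsilon>0$, let
$$P_\varepsilon(b,t):=\sum_{j=0}^J\varepsilon^{j^2}b^jF_j(t).$$

*Step 1: for small $\varepsilon$, the zeros of $P_\varepsilon(b,\cdot)$ lie in $\Sigma(1)$ for every real $b$.*

For real $\beta$ and $\varepsilon<1$, the numbers $c_j=\varepsilon^{j^2}\beta^j$ satisfy $|c_jc_l|\le\varepsilon^2|c_{j+1}c_{l-1}|$ whenever $l\ge j+2$. Hence, however $\beta$ varies as $\varepsilon\to0$, every limit of $c/\max_j|c_j|$ is nonzero and supported on two consecutive indices.

Suppose that $\varepsilon_n\to0$ and $P_{\varepsilon_n}(b_n,t_n)=0$, with $b_n$ real and $\operatorname{Im}t_n>1$. We pass to subsequences freely. If $t_n$ converges, its limit is a zero of a nonzero real combination of some $F_j$ and $F_{j+1}$. This contradicts $H<1$.

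Otherwise $r_n:=|t_n|\to\infty$. In
$$r_n^{-m}P_{\varepsilon_n}(b_n,r_nz)=\sum_j\varepsilon_n^{j^2}(b_n/r_n)^j\,\big[r_n^{\,j-m}F_j(r_nz)\big],$$
the brackets tend to $z^{m-j}$. After normalization, these polynomials converge to a nonzero real polynomial $z^{m-j-1}(\alpha z+\beta)$. The limit of $t_n/r_n$ is a nonzero root of this polynomial, so it is real and simple. But the two distinct zeros $t_n/r_n$ and $\bar t_n/r_n$ both converge to it. This contradicts Hurwitz's theorem.

*Step 2: homogenization.* Fix such an $\varepsilon$ and put
$$\chi_{(a,b,s)}(t):=\sum_{j=0}^J\varepsilon^{j^2}b^j\,a^{m-j}F_j\Big(\frac{t-s}a\Big),\qquad p(v):=\chi_{-v}(0).$$
Then $p$ is a real form of degree $m$, with $p(d)=1$ and $p(td-v)=\chi_v(t)$. For $a\ne0$ we have $\chi_{(a,b,s)}(t)=a^mP_\varepsilon(b/a,(t-s)/a)$. By Step 1 and continuity, $p$ is $\tau$-hyperbolic.

*Step 3: the eigenvalues.* Clearly $\chi_x=t^m$. Next,
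$$\chi_{y_b}(t)=t^{m-J}\sum_j\varepsilon^{j^2}b^jt^{J-j}$$
is real-rooted, because $\tau(y_b)=0$. Its $J$ nonzero roots are negative, because the coefficients in the sum are positive.

As $b\to\infty$, we have $\varepsilon^{-J^2}b^{-J}\chi_{x+y_b}\to F_J$. So $m-J$ zeros of $\chi_{x+y_b}$ converge to those of $F_J$. Since $(x+y_b)/b\to y_1$, the real parts of the other $J$ zeros tend to $-\infty$. ■

### 5.2 The largest eigenvalue

Set $\gamma_m:=\sqrt{2m-3-\log m}$.

**Theorem 5.3** For each $m\ge2$, there are a real $\tau$-hyperbolic form of degree $m$ and a point $y$ with $\tau(y)=0$ such that
$$\lambda(x)=0,\qquad\lambda(y)\le0,\qquad\lambda_1(x+y)\ge\gamma_m.$$

**Proof.** Define $0=R_0<R_1<\cdots$ by $R_{j+1}(R_{j+1}-R_j)=1$, and let
$$F_j(t):=t^{m-1-j}(t-R_j)\qquad(0\le j\le m-1).$$
For real $\alpha,\beta$, not both zero, a nonreal zero $z$ of $\alpha F_j+\beta F_{j+1}$ is a zero of
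$$\alpha t(t-R_j)+\beta(t-R_{j+1}),$$
and then $\alpha\ne0$. Evaluating this quadratic at $R_{j+1}$ gives $\alpha|R_{j+1}-z|^2=\alpha$. So the $F_j$ form a chain of height $1$.

Now $R_1=1$ and $R_{j+1}^2-R_j^2=2-R_{j+1}^{-2}$. This gives $R_j^2\ge j$, and then
$$R_{m-1}^2\ge2(m-1)-\sum_{j=1}^{m-1}\frac1j>\gamma_m^2.$$
Scale the chain by a factor slightly less than $1$, apply Proposition 5.2, and take $y=y_b$ with $b$ large. ■

### 5.3 All partial sums at once

We now let each escaping root push many others.

**Theorem 5.4 (sharpness)** For each $m\ge2$, there are a real $\tau$-hyperbolic form of degree $m$ and a point $y$ with $\tau(y)=0$ such that
$$\lambda(x)=0,\qquad\lambda(y)\le0,\qquad\lambda_i(x+y)\ge10^{-4}w_i\quad(1\le i\le m/2).$$
Consequently $\delta_k(x,y)\ge10^{-4}W_k$ for $k\le m/2$, and $\delta_k(-x,-y)\ge10^{-4}W_k$ for $k\ge m/2$.

**Proof.** Let $J:=\lfloor m/2\rfloor$. For integers $i\ge1$ and real $\nu\ge0$, let $s_i(\nu)$ be the nonnegative solution of
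$$s^2+is=\nu.$$
Define
$$\rho_i(j):=\big(s_i(8j)-1\big)_+,\qquad F_j(t):=t^{J-j}\prod_{i=1}^{m-J}\big(t-\rho_i(j)\big)\qquad(0\le j\le J).$$
Then $F_0=t^m$ and $\deg F_j=m-j$. Fix $j<J$. Let $\mu$ be the sum over $i\le m-J$ of the Lebesgue measures on $[\rho_i(j),\rho_i(j+1)]$.

*Step 1: $\mu([l-1,l])\le16/l$ for every integer $l\ge1$.*

We have
$$\mu([l-1,l])\le\int_{8j}^{8j+8}\ \sum_{i:\ l\le s_i(\nu)\le l+1}s_i'(\nu)\,d\nu.$$
Put $q:=\nu/(l(l+1))$. Each term of the sum satisfies
$$s_i'=\frac1{s_i+\nu/s_i}\le\frac1{l(1+q)}.$$
The indices $i=\nu/s_i-s_i$ in the sum lie in an interval of length $1+q$, so there are at most $2+q$ of them. The integrand is therefore at most $2/l$.

*Step 2: the $F_j$ form a chain of height $4000$.*

Let $t=re^{\mathrm i\theta}$ with $0<\theta<\pi$ and $v:=\operatorname{Im}t\ge4000$. The derivative of $\arg(t-\rho)$ with respect to $\rho\in\mathbb R$ is $G(\rho):=v/|t-\rho|^2$. Hence an argument of
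$$\frac{F_j(t)}{F_{j+1}(t)}=t\prod_i\frac{t-\rho_i(j)}{t-\rho_i(j+1)}$$
is $\theta-\int G\,d\mu$. Since $|G'/G|\le1/v$, the function $G$ varies by a factor at most $2$ on a unit interval. Also $1/l\le2/(1+\rho)$ on $[l-1,l]$. Step 1 gives
$$\int G\,d\mu\le64\int_0^\infty\frac{G(\rho)}{1+\rho}\,d\rho.$$
For $\rho\le r/2$ we use $G\le4v/r^2$. For $\rho>r/2$ we use $\int_{\mathbb R}G=\pi$. Since $r\ge v\ge4000$, we obtain
$$0\le\int G\,d\mu\le64\,\frac vr\Big(\frac{4\log r}r+\frac{2\pi}v\Big)<\frac vr=\sin\theta<\theta.$$
So $F_j(t)/F_{j+1}(t)$ is not real, and no nonzero real combination of $F_j$ and $F_{j+1}$ vanishes at $t$. Conjugation handles the lower half-plane.

*Step 3: $\lambda_i(F_J)\ge w_i/2$ for $i\le J$.*

Let $s:=s_i(8J)$. Then $s\ge2$, because $4+2i\le8J$. At least one of $s^2$ and $is$ is at least $4J\ge m$, so $s\ge w_i$. Since $s_i$ decreases in $i$, we get $\lambda_i(F_J)=s-1\ge w_i/2$.

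Scale the chain by $1/4500$. Its height becomes less than $1$, and its last member satisfies $\lambda_i\ge w_i/9000$ for $i\le J$. Apply Proposition 5.2 and take $y=y_b$ with $b$ large. The statement for $k\ge m/2$ follows from (3). ■

**Corollary 5.5 (trace norm)** Over all forms of degree $m\ge2$ and all admissible seminorms, the least constant $c$ for which
$$\|\lambda(u+v)\|_1\le\|\lambda(u)\|_1+\|\lambda(v)\|_1+c\big(\tau(u)+\tau(v)\big)$$
always holds has order $m\log m$.

**Proof.** Theorem 4.2 gives $c\le C\|w\|_1$. Since $\|\lambda\|_1=2\sum_i(\lambda_i)_+-\sigma_m$ and $\sigma_m$ is linear, Theorem 5.4 gives $c\ge10^{-4}\|w\|_1$. Finally, $\|w\|_1$ has order $m\log m$. ■

### 5.4 Distance from the hyperbolic and Hermitian cases

A real hyperbolic ternary form with $p(d)=1$ is the determinant of a linear pencil of real symmetric matrices that takes the value $I$ at $d$ [13, 16]. Our examples are far from having such a representation.

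**Corollary 5.6** Let $p$ be the form of Theorem 5.3.

(i) If $\ell$ is sublinear and $|\lambda_1-\ell|\le K\tau$ on $\mathbb R^3$, then $K\ge\gamma_m/2$. This applies when $\ell$ is the largest eigenvalue of a hyperbolic polynomial of any degree.

(ii) Suppose $p(v)=\det(H(v)+E(v))$ for linear maps $H,E$ into the $m\times m$ matrices, where $H(v)$ is Hermitian, $H(d)=I$ and $\|E(v)\|\le K\tau(v)$. Then
$$K\ge\frac{\gamma_m}{2\log_2m+6}.$$

**Proof.** (i): Since $\tau(x)=\tau(x+y)=1$ and $\tau(y)=0$,
$$\gamma_m\le\lambda_1(x+y)\le\ell(x)+\ell(y)+K\le2K.$$
(ii): Let $\ell(v)$ be the largest eigenvalue of $H(v)$. Kahan's theorem, quoted in Section 2, gives $|\lambda_1-\ell|\le(\log_2m+3)K\tau$. Apply (i). ■

We have not determined the asymptotic constants, even for the largest eigenvalue.

**Open Problem 5.7** Let $c_m$ be the least constant such that $\delta_1(u,v)\le c_m(\tau(u)+\tau(v))$ for all real $\tau$-hyperbolic forms of degree $m$ with $\tau$ Euclidean. Proposition 4.1 and Theorem 5.3 give $\gamma_m\le c_m\le2\sqrt m$. Does $c_m/\sqrt m$ tend to $\sqrt2$?
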